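# True Online TD for Every Compound Return, at the Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

True online TD(λ) reproduces an online forward view exactly, with $O(n)$ operations per step for $n$ features. This equivalence and its later generalizations require the credit of all past states to decay by a common factor at each step. That excludes $K$-step returns and almost all of their averages. We give a strict-online algorithm that is exact for *every* compound return, and we prove that its cost is nearly optimal for each return separately. The cost is governed by one number, the Hankel rank $r$ of the return's credit profile. With $m=\min(n,r)$, a step costs about a $1/m$ share of multiplying an $n\times m$ matrix by an $m\times m$ matrix. For $r=1$ this is the known $O(n)$. For any return it is $O(n^{\omega-1+\varepsilon}\log^2 t)$ at step $t$, where $\omega$ is the exponent of matrix multiplication. The lower bound holds even for off-line algorithms that output only the final weights. For finite $r$ the algorithm stores $O(nr)$ numbers, which is optimal.

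## 1. Why Exactness Beyond the λ-Return Matters

A temporal-difference (TD) method can be specified by a *forward view*, which names the target of each estimate, and implemented by a *backward view*, which passes each TD error to earlier states. Van Seijen and Sutton (2014) showed that the two can agree exactly at every time step. Their forward view redoes all past updates whenever a transition arrives, yet true online TD(λ) obtains the same weights with one trace vector.

The λ-return is only one way to average multi-step returns. Other averages, called *compound returns*, trade bias against variance differently (Daley, White & Machado, 2024), but they lack the efficient trace implementation (Daley, Machado & White, 2024). Computing their online forward view directly takes $O(nK)$ operations per step if the return looks $K$ steps ahead, and $O(nt)$ at step $t$ in general.

In this paper we extend the exact equivalence to all compound returns and determine what it costs. First we define the forward view. Then we give a backward view for it (Theorem 1). Finally we show that no exact method is much faster (Theorem 2) or uses much less memory (Theorem 3). Table 1 summarizes the running times.

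*Table 1.* Operations per step for exact equivalence, ignoring factors $n^{o(1)}$ and $\log^2 t$. The function $\xi$ is defined in Section 2.3. Only the last column relies on the preprints of OpenAI (2026) and Uznański (2026).

| Return | Known or direct method | Upper and lower bound here | At most |
|---|---|---|---|
| λ-return | $n$ | $n$ | $n$ |
| $K$-step, $K=n^\sigma$, $0<\sigma\le1$ | $n^{1+\sigma}$ | $n^{1+\sigma\xi(1/\sigma)}$ | $n^{1+\sigma^2/4}$ |
| $K$-step, $K\ge n$ | $nK$ | $n^{\omega-1}$ | $n^{5/4}$ |
| any return with $r=\infty$ | $nt$ | $n^{\omega-1}$ | $n^{5/4}$ |

## 2. Problem Setting and Notation

This section introduces the learning problem, the returns and the cost model. Vectors are bold, and $[a,b)$ denotes an interval of integers.

### 2.1. Linear Prediction

A learner observes features $\boldsymbol\phi_0,\boldsymbol\phi_1,\ldots\in\mathbb R^n$ and rewards $R_1,R_2,\ldots$. If the episode ends at time $T$, then $\boldsymbol\phi_T=\mathbf 0$. The discount factor is $\gamma$, the step-sizes are $\alpha_t$, and the weights are $\boldsymbol\theta_t$, starting from $\boldsymbol\theta_0=\boldsymbol\theta_{init}$.

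In step $t$, a *strict-online* algorithm receives $R_{t+1}$ and $\boldsymbol\phi_{t+1}$ and outputs $\boldsymbol\theta_{t+1}$. We write $V_0=\boldsymbol\theta_0^\top\boldsymbol\phi_0$ and

$$V_{t+1}=\boldsymbol\theta_t^\top\boldsymbol\phi_{t+1},\qquad \delta_t=R_{t+1}+\gamma V_{t+1}-V_t,\qquad F_t=I-\alpha_t\boldsymbol\phi_t\boldsymbol\phi_t^\top .$$

### 2.2. Compound Returns and Their Order

The $i$-step return is $G_k^{(i)}=\sum_{j=1}^i\gamma^{j-1}R_{k+j}+\gamma^iV_{k+i}$. Following Daley, Machado and White (2024), we specify a compound return by real numbers $h_0=1,h_1,h_2,\ldots$, and give $G_k^{(i)}$ the weight $h_{i-1}-h_i$. We allow negative weights.

The *profile* of the return is $w_i=\gamma^ih_i$, with formal power series $w(\zeta)=\sum_iw_i\zeta^i$. Its *order* $r\in\{1,2,\ldots,\infty\}$ is the rank of the Hankel matrix $(w_{i+j})_{i,j\ge0}$. By Kronecker's theorem, $r$ is the least integer for which there are polynomials $\nu,\chi$ with

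$$w(\zeta)=\nu(\zeta)/\chi(\zeta),\qquad \chi(0)=1,\quad \deg\chi\le r,\quad \deg\nu<r, \tag{1}$$

and $r=\infty$ if there is no such integer.

The λ-return has $h_i=\lambda^i$ and order 1. For $\gamma>0$, the $K$-step return has order $K$, and $h_i=1/(i+1)$ has infinite order. Throughout, $m=\min(n,r)$.

### 2.3. The Cost of Matrix Multiplication

Algorithms compute with real numbers. Each operation $+,-,\times,\div$ and each comparison has unit cost. Constants that do not depend on the data, such as the $w_i$, are given.

We use standard notions from Bürgisser, Clausen and Shokrollahi (1997). The *rank* of a trilinear form is the least number of products of three complex linear forms, one in each group of variables, that sum to it. Its *border rank* is the least $H$ such that it is a limit of forms of rank at most $H$. Both are subadditive. Neither increases under a *restriction*, that is, a linear substitution within each group.

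The form of an $a\times b$ by $b\times c$ matrix product is written $\langle a,b,c\rangle$. Its rank is symmetric in $a,b,c$. We write $N\odot X$ for the sum of $N$ copies of $X$ in disjoint variables.

For $\kappa\ge1$, let $\omega(\kappa)$ be the infimum of all $\tau$ such that $\langle b,\lceil b^\kappa\rceil,b\rangle$ has rank $O(b^\tau)$. Thus $\omega=\omega(1)$. Define

$$\xi(\kappa)=\omega(\kappa)-\kappa-1,\qquad \mu=m^{\xi(\log n/\log m)},$$

with $\mu=1$ if $m=1$. The factor $\mu$ is the overhead of an $n\times m$ by $m\times m$ product over the size of its input.

The function $\omega(\kappa)$ is nondecreasing and at least $\kappa+1$. Cutting a product into strips shows that $\xi$ is nonincreasing. Hence $\xi$ is 1-Lipschitz, and $1\le\mu\le m^{\omega-2}$, with $\mu=n^{\omega-2}$ when $m=n$. Our proofs use two further facts.

**Fact 1** (Lotti & Romani, 1983). *$\xi(\kappa)\to0$ as $\kappa\to\infty$.*

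**Fact 2** (Schönhage, 1981; Lotti & Romani, 1983). *For $2\le m\le n$, the border rank of $N\odot\langle m,n,m\rangle$ is at least $Nnm\mu$.*

Fact 2 is often stated for integer $\kappa=\log n/\log m$, so we recall why it holds for all $\kappa$. Let $H$ be the border rank and $Y=\langle m,n,m\rangle^{\otimes j}$. The $j$-th tensor power of a form of border rank $H$ has rank at most $H^jj^{O(1)}$ (Bürgisser et al., 1997, Chapters 15 and 20). So $N^j\odot Y$ has rank $H_j\le H^jj^{O(1)}$. Since $N^j\odot Y^{\otimes(i+1)}$ is a restriction of $H_j\odot Y^{\otimes i}$, induction bounds the rank of $N^j\odot Y^{\otimes i}$ by $N^j\lceil H_j/N^j\rceil^i$. Therefore $m^{j\omega(\kappa)}\le\lceil H_j/N^j\rceil$. Taking $j$-th roots and letting $j\to\infty$ gives $nm\mu=m^{\omega(\kappa)}\le H/N$.

Numerically, $\omega<2.372$ (Vassilevska Williams et al., 2024). Recent preprints give $\omega\le9/4$ (OpenAI, 2026) and $\xi(\kappa)\le1/(4\kappa)$ (Uznański, 2026). None of our proofs depends on these values.

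### 2.4. Other Variations on True Online TD(λ)

The closest earlier result is Theorem 1 of van Hasselt, Mahmood and Sutton (2014). It gives an exact $O(n)$ backward view whenever the targets satisfy equation (5) below with $w_i=1$ for all $i$. This is a profile of order 1, and it covers variable λ and off-policy corrections. Van Hasselt and Sutton (2015) developed that approach using products of the matrices $F_t$, and our Lemma 1 is their calculation with a general profile.

Cichosz (1995) and van Seijen (2016) use $K$-step truncations efficiently by delaying each update, which is a different forward view. Deb, Gandhi and Bhatnagar (2021) allow general weights, using stored features and conventional traces.

Our algorithm borrows several tools. Identity (8) is the WY representation of Bischof and Van Loan (1987), which Yang et al. (2024) applied to the delta rule. Guo et al. (2025) combine the delta rule with weights that are constant on dyadic blocks of the past. Blocks of doubling size, with work spread over time, come from online convolution (Fischer & Stockmeyer, 1974; Gardner, 1995). The upward and downward passes resemble those of Greengard and Rokhlin (1987).

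In the lower bounds, Lemma 4 adapts the truncation argument of Strassen (1973), and Theorem 3 adapts the Hankel-rank argument of linear realization theory. To our knowledge, the cost bound of Theorem 1 and the reduction behind Theorem 2 are new.

## 3. An Online Forward View for Compound Returns

To truncate a compound return at time $t$, we give all remaining weight to the longest return available:

$$G_k^t=\sum_{i=1}^{t-k-1}(h_{i-1}-h_i)\,G_k^{(i)}+h_{t-k-1}\,G_k^{(t-k)},\qquad k<t .$$

At each time $t$ the forward view restarts from $\boldsymbol\theta_{t,0}=\boldsymbol\theta_{init}$, computes

$$\boldsymbol\theta_{t,k+1}=\boldsymbol\theta_{t,k}+\alpha_k\big[G_k^t-\boldsymbol\theta_{t,k}^\top\boldsymbol\phi_k\big]\boldsymbol\phi_k,\qquad 0\le k<t, \tag{2}$$

and outputs $\boldsymbol\theta_t=\boldsymbol\theta_{t,t}$. For $h_i=\lambda^i$ this is the truncated λ-return algorithm of van Seijen and Sutton (2014). Unrolling (2) gives

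$$\boldsymbol\theta_t=F_{t-1}\cdots F_0\,\boldsymbol\theta_{init}+\sum_{k<t}G_k^t\,F_{t-1}\cdots F_{k+1}\,\alpha_k\boldsymbol\phi_k . \tag{3}$$

For $k<t$ we have $G_k^{t+1}-G_k^t=h_{t-k}\big(G_k^{(t-k+1)}-G_k^{(t-k)}\big)=w_{t-k}\delta_t$. Also $G_k^{k+1}=V_k+\delta_k$. With the convention $G_k^k=V_k$, it follows that

$$G_k^t=V_k+\sum_{s=k}^{t-1}w_{s-k}\,\delta_s . \tag{4}$$

Our algorithm applies more generally, to any targets that satisfy

$$G_k^{t+1}-G_k^t=w_{t-k}\;c_{k+1}\cdots c_t\;\delta_t,\qquad 0\le k\le t, \tag{5}$$

where $w_0=1$ and $c_t,\delta_t,G_t^t$ are arbitrary scalars available in step $t$. Compound returns are the case $c_t=1$. Other choices of $c_t$ can carry state-dependent discounts or importance-sampling ratios.

## 4. True Online TD(h)

We first describe the backward view, and then prove that it is exact and bound its cost.

### 4.1. The Algorithm

Let $M_j=c_jF_j$. Define the *partial trace* for time $t$ with *cutoff* $a\le t+1$ by

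$$\boldsymbol z_t^a=\sum_{0\le k<a}w_{t-k}\,M_{a-1}\cdots M_{k+1}\,\alpha_k\boldsymbol\phi_k . \tag{6}$$

It is zero for $a\le0$. The full trace is $\boldsymbol e_t=\boldsymbol z_t^{t+1}$, and the weight update is

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\delta_t\boldsymbol e_t+\alpha_t\big[G_t^t-\boldsymbol\theta_t^\top\boldsymbol\phi_t\big]\boldsymbol\phi_t . \tag{7}$$

For the λ-return, $\boldsymbol e_t=\gamma\lambda F_t\boldsymbol e_{t-1}+\alpha_t\boldsymbol\phi_t$, which gives true online TD(λ). In general there is no such recursion. However, $\boldsymbol z_t^a$ depends only on data from before time $a$. We can therefore prepare partial traces for many future times at once, using matrix products.

For each power of two $b$, divide time into blocks $\mathcal I(b,i)=[ib,(i+1)b)$. Let $B$ be the least power of two with $B\ge r$, with $B=\infty$ if $r=\infty$. *Level* $b\le B$ maintains two kinds of $n\times b$ matrices:

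- $U(b,i)$ has the columns $F_{(i+1)b-1}\cdots F_{k+1}\alpha_k\boldsymbol\phi_k$ for $k\in\mathcal I(b,i)$.
- $Z(b,i)$ has the columns $\boldsymbol z_t^{(i-4)b}$ for $t\in\mathcal I(b,i)$. It is zero for $i\le4$.

Algorithm 1 uses three block operations, specified in Lemma 2. *Merging* builds $U$ from its two halves. *Advancing* moves the cutoff forward through one block. *Extending* produces the partial traces of the next block at the same cutoff. Each job is a fixed sequence of operations, which is split evenly over $b$ steps.

**Algorithm 1** true online TD(h), for one episode

```
θ ← θ_init
for t = 0, 1, 2, ...
    for each power of two b ≤ min(B, t/2):
        carry out the next 1/b of JOB(b, ⌊t/b⌋)
    observe the transition; obtain δ_t, c_t and G_t^t
    e ← Z(1, t)
    for k = max(0, t−4), ..., t:
        e ← c_k (e − α_k (φ_kᵀe) φ_k) + w_{t−k} α_k φ_k
    θ ← θ + δ_t e + α_t (G_t^t − θᵀφ_t) φ_t

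JOB(b, i):                        {runs during I(b, i), for i ≥ 2}
    if b = 1:  U(1, i−2) ← α_{i−2} φ_{i−2}
    else:      U(b, i−2) ← merge U(b/2, 2i−4) and U(b/2, 2i−3)
    if i ≥ 3 and b < B:
        Z(b, i+2) ← the columns of Z(2b, ⌊i/2⌋+1) for I(b, i+2)
        advance it through I(b, j), for j = max(0, 2⌊i/2⌋−6), ..., i−3
    if i ≥ 3 and b = B:
        Z(B, i+2) ← extend Z(B, i+1)
        advance it through I(B, i−3)
```

### 4.2. Equivalence to the Online Forward View

The proof rests on three lemmas.

**Lemma 1** *If the targets satisfy (5), the weights of the forward view satisfy (7).*

**Proof** By (3),

$$\boldsymbol\theta_{t+1}-F_t\boldsymbol\theta_t=\sum_{k\le t}\big(G_k^{t+1}-G_k^t\big)F_t\cdots F_{k+1}\alpha_k\boldsymbol\phi_k+G_t^t\alpha_t\boldsymbol\phi_t .$$

By (5) and (6), the sum equals $\delta_t\boldsymbol e_t$. Expanding $F_t\boldsymbol\theta_t$ gives (7). ∎

**Lemma 2** *At level $b$, merging, advancing and extending each require at most one product $U\Phi^\top Z$ of three $n\times b$ matrices, plus $O(nb\log 2b)$ operations and $O(nb)$ memory.*

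**Proof** Consider a block $\mathcal J=[a,a+b)$. Let $U$ be its matrix as defined above, and let $\Phi$ have the columns $\boldsymbol\phi_k$ for $k\in\mathcal J$. For each such $k$,

$$F_{a+b-1}\cdots F_{k+1}-F_{a+b-1}\cdots F_k=\big(F_{a+b-1}\cdots F_{k+1}\alpha_k\boldsymbol\phi_k\big)\boldsymbol\phi_k^\top .$$

Summing over $k$ gives

$$F_{a+b-1}\cdots F_a=I-U\Phi^\top . \tag{8}$$

*Merging.* Let the subscripts 1 and 2 denote the earlier and later halves of $\mathcal J$. Applying (8) to the later half gives $U=[\,U_1-U_2\Phi_2^\top U_1,\;U_2\,]$.

*Advancing.* Let $Z$ and $Z'$ have the columns $\boldsymbol z_t^a$ and $\boldsymbol z_t^{a+b}$, for $t$ in a later block $\mathcal I$ of length $b$. Splitting (6) into $k<a$ and $k\in\mathcal J$ gives

$$Z'=c_a\cdots c_{a+b-1}\,\big(Z-U\Phi^\top Z\big)+UDW .$$

Here $D$ is diagonal with entries $c_{k+1}\cdots c_{a+b-1}$, and $W=(w_{t-k})_{k\in\mathcal J,\,t\in\mathcal I}$. The matrix $W$ is Toeplitz, so each row of $UDW$ costs $O(b\log2b)$ by the fast Fourier transform.

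*Extending.* Here $r\le b=B$. Let the given block start at $t_0$ and have cutoff $a\le t_0$. Put $\boldsymbol s(\zeta)=\sum_{j\ge0}\boldsymbol z_{t_0+j}^a\zeta^j$. By (1), $\sum_{l=0}^r\chi_lw_{i-l}=0$ for all $i\ge r$. So by (6), the coefficients of $\chi\boldsymbol s$ of degree at least $r$ vanish. Hence

$$\boldsymbol s=(\chi\boldsymbol s\bmod\zeta^r)\cdot\chi^{-1}.$$

The right side uses only the first $r\le B$ coefficients of $\boldsymbol s$, which are given. Two polynomial products per coordinate, taken modulo $\zeta^{2B}$, yield the next $B$ coefficients. ∎

**Lemma 3** *Let $\varepsilon>0$, and suppose $b\le2m$ or $m=n$. Then $U\Phi^\top Z$ can be computed with $O(nb\,\mu m^\varepsilon)$ operations and $O(nb)$ memory. The constants depend only on $\varepsilon$.*

**Proof** For $m=1$ the schoolbook method suffices, so let $m\ge2$.

Fix a rational $\kappa'\ge1$, and suppose $b^{\kappa'}\le n$. Choose $b_0\ge 2$ such that $n_0=b_0^{\kappa'}$ is an integer and $\langle b_0,n_0,b_0\rangle$ has rank at most $H=n_0b_0^{1+\xi(\kappa')+\varepsilon/2}$. Apply this decomposition recursively to depth $j=\lceil\log_{b_0}b\rceil$, storing complex numbers as pairs of reals. Since $H>n_0b_0$, depth-first evaluation computes a product with dimensions $b_0^j,n_0^j,b_0^j$, in any order, with $O(H^j)$ operations and $O((n_0b_0)^j)$ memory.

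We have $b_0^j=O(b)$ and $n_0^j=O(n)$. Cut the long dimension into $O(n/n_0^j)$ strips. Then $U(\Phi^\top Z)$ costs $O(nb^{1+\xi(\kappa')+\varepsilon/2})$ operations and $O(nb)$ memory.

By Fact 1, there is a finite rational grid that starts at 1, has gaps of at most $\varepsilon/2$, and has $\xi\le\varepsilon/2$ at its last point. Let $\kappa'$ be the largest grid point not exceeding $\kappa=\log n/\log m$. Then $\xi(\kappa')\le\xi(\kappa)+\varepsilon/2$, and $b^{\kappa'}\le n$ whenever $b\le m$. This proves the lemma for $b\le m$. The constants are uniform because the grid is finite.

If $m<b\le2m$, split each matrix into two groups of columns. If $m=n<b$, compute $(U\Phi^\top)Z$ with $2\lceil b/n\rceil$ products of $n\times n$ matrices. ∎

We can now prove the first main theorem.

**Theorem 1** *Let the targets be those of any compound return, or more generally satisfy (5), with a profile of order $r\le\infty$. For all data and step-sizes, true online TD(h) is strict-online and computes the forward view's weights $\boldsymbol\theta_{t,t}$ at every time $t$.*

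*Let $r_t=\min(r,t+1)$. For every $\varepsilon>0$, the algorithm can be implemented so that step $t$ takes at most*

$$C_\varepsilon\;n\,\mu\,m^\varepsilon\log^2(2r_t)$$

*operations and stores at most $C_\varepsilon\,nr_t$ numbers. The constant $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof** *Scheduling.* JOB$(b,i)$ starts at time $ib$. It reads data from earlier steps, together with the following matrices, each of which is zero or complete by then.

- $U(b/2,j)$ with $j\le2i-3$ is complete at time $(j+3)b/2\le ib$.
- $U(b,j)$ with $j\le i-3$ is complete at time $(j+3)b\le ib$.
- $Z(2b,\lfloor i/2\rfloor+1)$ is complete at time $2b\lfloor i/2\rfloor\le ib$.
- For $b=B$, $Z(B,i+1)$ is complete at time $iB$.

Likewise, $Z(1,t)$ is zero or is computed in step $t-2$.

*Exactness.* The cutoff of $Z(2b,\lfloor i/2\rfloor+1)$ is $(2\lfloor i/2\rfloor-6)b$, and that of $Z(B,i+1)$ is $(i-3)B$. A negative cutoff is equivalent to cutoff 0. In both cases the job advances the cutoff to $(i-2)b$, as the definition of $Z(b,i+2)$ requires. By Lemma 2 and induction on time, all the matrices are correct.

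The inner loop applies $\boldsymbol z_t^{k+1}=M_k\boldsymbol z_t^k+w_{t-k}\alpha_k\boldsymbol\phi_k$, and so turns $\boldsymbol z_t^{t-4}$ into $\boldsymbol e_t$. Lemma 1 and induction on $t$ give the equivalence.

*Time.* A job consists of at most one merge, five advances and one extension. Since $b\le B<2r$, either $b<2m$ or $m=n$, so Lemma 3 applies. Level $b$ therefore uses $O(n\mu m^\varepsilon+n\log2b)$ operations per step. Only levels with $b\le\min(B,t/2)$ are active, and the rest of the step costs $O(n)$. Summing over the levels gives the bound.

*Memory.* The matrices $U(b,j)$ and $Z(b,j)$ are started no earlier than time $(j-2)b$ and are not read from time $(j+8)b$ on. So each active level holds $O(nb)$ numbers. The features and scalars of a step are needed for at most $8B$ steps. The total is $O(nr_t)$. ∎

For $r=1$ both bounds are $O(n)$, so Theorem 1 contains the main theorem of van Seijen and Sutton (2014). It also contains that of van Hasselt et al. (2014). They allow an additive term in (2) that does not depend on the horizon, and such a term passes through Lemma 1 unchanged.

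## 5. No Exact Method Is Much Cheaper

Throughout this section we fix an arbitrary compound return, a constant step-size $\alpha>0$, and $\boldsymbol\theta_{init}=\mathbf 0$. All quantities in the forward view are then polynomials in the features and rewards.

### 5.1. Time

The idea is that the final weights of an episode of length $T$ encode on the order of $T/m$ independent matrix products. Three lemmas make this precise.

For a real polynomial $P$ and a point $\boldsymbol v$, let $P_{\boldsymbol v}$ be the part of $P(\boldsymbol v+\boldsymbol x+\boldsymbol y+\boldsymbol u)$ that has degree one in each of $\boldsymbol x,\boldsymbol y,\boldsymbol u$. This trilinear form is the third derivative of $P$ at $\boldsymbol v$. Define the *cubic rank* $\operatorname{cr}(P)$ as the largest border rank of $P_{\boldsymbol v}$ over all $\boldsymbol v$. Call an arithmetic operation *nonscalar* unless it is an addition, a subtraction, or a multiplication by a constant.

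**Lemma 4**

*(a) Cubic rank is subadditive and is zero for polynomials of degree at most two. It does not increase under scaling or affine substitution.*

*(b) If polynomials of bounded degree and cubic rank at most $H$ converge coefficientwise to $P$, then $\operatorname{cr}(P)\le H$.*

*(c) If the variables of $P$ form three groups, the part of $P$ of degree one in each group has border rank at most $\operatorname{cr}(P)$.*

*(d) If a program without branches computes $P$ with $\ell$ nonscalar operations, then $\operatorname{cr}(P)\le6\ell$.*

**Proof** Part (a) follows from linearity of the derivative and the chain rule. Part (b) holds because the forms of border rank at most $H$ make up a closed set. For (c), restrict the three arguments of $P_{\mathbf 0}$ to the three groups.

For (d), first take a point $\boldsymbol v$ at which no divisor of the program vanishes. Run the program on $\boldsymbol v+\boldsymbol x+\boldsymbol y+\boldsymbol u$ with power series, dropping all terms of degree two or more in any one of $\boldsymbol x,\boldsymbol y,\boldsymbol u$. Each value $f$ then has eight components $f_0,f_x,f_y,f_u,f_{xy},f_{xu},f_{yu},f_{xyu}$.

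A nonscalar operation is a relation $f=gg'$. Its new value is $f$ for a multiplication, and $g$, with $g'_0\ne0$, for a division. In both cases,

$$\begin{aligned}
f_{xy}&=g_0g'_{xy}+g_{xy}g'_0+g_xg'_y+g_yg'_x,\\
f_{xyu}&=g_0g'_{xyu}+g_{xyu}g'_0+\big(g_{xy}g'_u+g_ug'_{xy}\big)+\big(g_{xu}g'_y+g_yg'_{xu}\big)+\big(g_{yu}g'_x+g_xg'_{yu}\big).
\end{aligned}$$

By induction along the program, every $xy$-component is a linear combination of the $2\ell$ products $g_xg'_y$ and $g_yg'_x$. The same holds for $xu$ and $yu$. By a second induction, every $xyu$-component is a sum of these $6\ell$ products, each multiplied by a linear form in the remaining group.

So $P_{\boldsymbol v}$ has rank at most $6\ell$. Such points $\boldsymbol v$ are dense, so the border rank is at most $6\ell$ everywhere. ∎

For the next two lemmas assume $m\ge8$. Define

$$A(\zeta)=\frac{w(\zeta)}{1-\zeta},\qquad \beta(\zeta)=1-(1-\gamma\zeta)\,w(\zeta).$$

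Their coefficients are $A_i=w_0+\cdots+w_i$, $\beta_0=0$, and $\beta_i=\gamma w_{i-1}-w_i$ for $i\ge 1$. Since $r>1$, the series $\beta$ is nonzero. Let $d$ be the degree of its lowest term. If $r$ is finite, then $\chi\beta$ is a polynomial of degree at most $r$, so $d\le r$.

For a set $\mathcal Q\subseteq[d,T)$ and vectors $\boldsymbol\psi_0,\ldots,\boldsymbol\psi_{T-1}\in\mathbb R^{n-1}$, let

$$\Psi_{\mathcal Q}=\sum_{s\in\mathcal Q}\ \sum_{0\le k<j\le s-2}A_{s-2-k}\,(\boldsymbol\psi_s^\top\boldsymbol\psi_j)(\boldsymbol\psi_j^\top\boldsymbol\psi_k). \tag{9}$$

**Lemma 5** *Suppose a program without branches computes $\boldsymbol\theta_T$, for episodes of length $T$, with $\ell$ nonscalar operations. Then $\operatorname{cr}(\Psi_{\mathcal Q})\le6\ell+42nT$ for every $\mathcal Q\subseteq[d,T)$.*

**Proof** Set all rewards to 1. Since $V_T=0$, equation (4) becomes

$$G_k^T=A_{T-1-k}+\sum_{k<s<T}\beta_{s-k}V_s .$$

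The elements of $\mathcal Q$ are at least $d$, so $\eta(\zeta)=\sum_{s\in\mathcal Q}\zeta^s/\beta(\zeta)$ is a power series. Its coefficients satisfy

$$\sum_{k<T}\eta_kG_k^T=\text{constant}+\sum_{s\in\mathcal Q}V_s . \tag{10}$$

Let $\rho_k=G_k^T-\boldsymbol\theta_{T,k}^\top\boldsymbol\phi_k$, so that $\boldsymbol\theta_{T,k}=\alpha\sum_{i<k}\rho_i\boldsymbol\phi_i$. Substitute $\boldsymbol\phi_k=(\tau\eta_k,\boldsymbol\psi_k)$ for $k<T$. As $\tau\to0$, the first coordinate of $\boldsymbol\theta_T/(\alpha\tau)$ converges to

$$P=\sum_{k<T}\eta_k\rho_k=\text{constant}+\sum_{s\in\mathcal Q}V_s-\sum_{k<T}\eta_k\boldsymbol\psi_k^\top\boldsymbol\theta_{T,k}.$$

Here we used (10), and from now on all quantities refer to the forward view run on the features $\boldsymbol\psi_k$. By Lemma 4, $\operatorname{cr}(P)\le6\ell$.

Let a superscript $[j]$ denote the homogeneous part of degree $j$. Negating all features negates the weights and preserves the values, so $P$ is even. Hence $\tau^{-4}\big(P(\tau\boldsymbol\psi)-P^{[0]}-\tau^2P^{[2]}\big)\to P^{[4]}$ as $\tau\to0$, and $\operatorname{cr}(P^{[4]})\le6\ell$.

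The constant term of $G_k^t$ is $A_{t-1-k}$. So (3) gives

$$\boldsymbol\theta_t^{[3]}=-\alpha^2\sum_{k<j<t}A_{t-1-k}\,\boldsymbol\psi_j(\boldsymbol\psi_j^\top\boldsymbol\psi_k)+\alpha\boldsymbol o_t,$$

where, by (4) and an exchange of sums,

$$\boldsymbol o_t=\sum_{k<t}(G_k^t)^{[2]}\boldsymbol\psi_k=\sum_{i<t}\Big[V_i^{[2]}\boldsymbol\psi_i+\delta_i^{[2]}\sum_{k\le i}w_{i-k}\boldsymbol\psi_k\Big].$$

Since $V_s=\boldsymbol\psi_s^\top\boldsymbol\theta_{s-1}$, we obtain $P^{[4]}=-\alpha^2\Psi_{\mathcal Q}+E$, with

$$E=\alpha\sum_{s\in\mathcal Q}\boldsymbol\psi_s^\top\boldsymbol o_{s-1}-\alpha\sum_{k<T}\eta_k\boldsymbol\psi_k^\top\sum_{i<k}\rho_i^{[2]}\boldsymbol\psi_i .$$

It remains to count the nonscalar operations needed for $E$. Linear combinations need none.

1. All $V_i^{[2]}=\boldsymbol\psi_i^\top\boldsymbol\theta_{i-1}^{[1]}$ take at most $nT$. The $\delta_i^{[2]}$ and $(G_i^T)^{[2]}$ are linear in these.
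2. All $\boldsymbol o_t$ take at most $2nT$, and the first sum in $E$ takes at most $nT$ more.
3. All $\rho_i^{[2]}=(G_i^T)^{[2]}-\boldsymbol\psi_i^\top\boldsymbol\theta_{T,i}^{[1]}$ take at most $nT$, and the second sum takes at most $2nT$ more.

The total is at most $7nT$, so $\operatorname{cr}(E)\le42nT$. Subadditivity completes the proof. ∎

The next lemma finds independent matrix products inside $\Psi_{\mathcal Q}$. The difficulty is that the profile is arbitrary and may couple all time steps to one another. We first use a Padé approximant to make the profile act as a delay followed by an invertible map. We then insert features in pairs of opposite sign, so that different products do not interfere.

**Lemma 6** *Let $b=\lfloor m/4\rfloor$ and $n'=n-1-b$. There is a $T_0$, with $T_0=O(r)$ if $r$ is finite, such that the following holds for all $T\ge T_0$. For some $\mathcal Q\subseteq[d,T)$ and some $N\ge T/(12m)$, the border rank of $N\odot\langle b,n',b\rangle$ is at most $\operatorname{cr}(\Psi_{\mathcal Q})$.*

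**Proof** *The delay.* Choose a polynomial $q\ne0$ of degree at most $2b$ such that the coefficients of $qA$ of degrees $2b+1,\ldots,4b$ vanish. This is possible because there are $2b$ homogeneous equations in $2b+1$ unknowns. Let $p$ be the part of $qA$ of degree at most $2b$.

Suppose $qA=p$. Then $w=(1-\zeta)p/q$, and after cancelling powers of $\zeta$, (1) gives $r\le2b+2<m$. This is impossible. Hence

$$qA=p+\zeta^Lg,\qquad L>4b,\quad g(0)\ne0, \tag{11}$$

for some power series $g$. If $r$ is finite, multiplying (11) by $(1-\zeta)\chi$ shows that $L\le2b+r+1$.

*The layout.* To an *origin* $a$ we attach a *source interval* $[a,a+3b)$ and a *reading interval* $[a+L-b,\,a+L+2b+2)$. These two are disjoint. Each has length at most $4b$, because $b\ge2$.

Choose origins greedily from $d\le a\le T-L-2b-2$ so that all the intervals are disjoint. Two origins conflict only if their difference is at distance less than $4b$ from $0$ or from $\pm(L-b)$. So each choice removes fewer than $24b$ candidates. For $T\ge T_0=2(L+2b+1+d)$ there are at least $T/2$ candidates. We obtain $N\ge T/(48b)\ge T/(12m)$ origins.

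*The features.* For each origin $a$ and all $0\le i,l<b$, introduce variables $\boldsymbol x_{a,i},\boldsymbol y_{a,l}\in\mathbb R^{n'}$ and $\boldsymbol u_{a,i}\in\mathbb R^b$. Put

$$\boldsymbol x(\zeta)=\sum_{a,i}\boldsymbol x_{a,i}\zeta^{a+i},\qquad \sum_k\boldsymbol X_k\zeta^k=q(\zeta)\boldsymbol x(\zeta).$$

Both $q\boldsymbol x$ and $p\boldsymbol x$ are supported on the source intervals. Let $\boldsymbol f_0,\ldots,\boldsymbol f_{b-1}$ be the unit vectors of $\mathbb R^b$. Assign features in $\mathbb R^{n'}\times\mathbb R^b$ as follows, and set all other features to zero.

| Role | Time | Feature $\boldsymbol\psi$ |
|---|---|---|
| source | $k\in[a,a+3b)$ | $(\boldsymbol X_k,\mathbf 0)$ |
| opening marker | $a+L-b+l$ | $(\boldsymbol y_{a,l},\boldsymbol f_l)$ |
| probe | $a+L+2+i$ | $(\mathbf 0,\boldsymbol u_{a,i})$ |
| closing marker | $a+L+b+2+l$ | $(-\boldsymbol y_{a,l},\boldsymbol f_l)$ |

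This is an affine substitution. Let $\mathcal Q$ be the set of probe times.

*The trilinear part.* Consider the terms of (9) that have degree one in each of $\boldsymbol x,\boldsymbol y,\boldsymbol u$. The factor $\boldsymbol\psi_s^\top\boldsymbol\psi_j$ vanishes unless $j$ is a marker or a probe, and a probe gives degree two in $\boldsymbol u$. So $j$ is a marker. To have degree one in $\boldsymbol x$, the time $k$ must be a source.

Fix a probe $s=a+L+2+i$ and a source $k\le s-2$, and sum over the markers $j$ with $k<j\le s-2$. The time $s-2$ lies in the reading interval of $a$. Any other reading interval contains neither $k$ nor $s-2$, so either all of its markers are included or none are. If all are included, its opening and closing markers cancel in pairs. In the reading interval of $a$, exactly the opening markers are included. The trilinear part is therefore

$$\sum_a\sum_{i,l}(\boldsymbol u_{a,i}^\top\boldsymbol f_l)\,(\boldsymbol y_{a,l}^\top\tilde{\boldsymbol x}_{a,i}),\qquad \tilde{\boldsymbol x}_{a,i}=\sum_{k\le a+L+i}A_{a+L+i-k}\boldsymbol X_k . \tag{12}$$

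The vector $\tilde{\boldsymbol x}_{a,i}$ is the coefficient of $\zeta^{a+L+i}$ in $Aq\boldsymbol x=p\boldsymbol x+\zeta^Lg\boldsymbol x$. The term $p\boldsymbol x$ contributes nothing, because $a+L+i$ lies in a reading interval. So $\tilde{\boldsymbol x}_{a,i}$ equals $g(0)\boldsymbol x_{a,i}$ plus a linear combination of the $\boldsymbol x_{a',i'}$ with $a'+i'<a+i$.

The map $\boldsymbol x\mapsto\tilde{\boldsymbol x}$ is thus triangular and invertible. In the variables $\tilde{\boldsymbol x},\boldsymbol y,\boldsymbol u$, the form (12) is $N\odot\langle b,n',b\rangle$. Parts (a) and (c) of Lemma 4 complete the proof. ∎

The second main theorem now follows.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every compound return, every $n$, every $\alpha>0$ and all sufficiently large $T$, any algorithm that computes the final weights $\boldsymbol\theta_T$ of episodes of length $T$ needs at least*

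$$c\,T\,n\,\mu$$

*operations in the worst case. If $r$ is finite, $T\ge r/c$ suffices. The algorithm may read the whole episode in advance, and it need only be correct on a nonempty open set of features and rewards.*

**Proof** Suppose the algorithm uses at most $\ell$ operations. Its comparisons divide the inputs into finitely many semialgebraic sets, one for each computation path. One of these contains a nonempty open set on which the algorithm is correct. Along that path, the algorithm computes rational functions that agree with $\boldsymbol\theta_T$ on an open set, and hence identically. So we may assume it has no branches.

The part of $\boldsymbol\theta_T$ that is linear in the features is $\alpha\sum_{k<T}\big(\sum_{s=k}^{T-1}w_{s-k}R_{s+1}\big)\boldsymbol\phi_k$. Thus each of the $nT$ feature values must be an operand of some operation, and $\ell\ge nT/2$. If $m<8$, then $\mu\le7$ and we are done.

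Now let $m\ge8$ and $T\ge\max(T_0,1536m)$. In Lemma 6 we have $m\le8b$ and $n\le2n'$. By block multiplication, $\langle m,n,m\rangle$ is a restriction of $128\odot\langle b,n',b\rangle$. Also $\lfloor N/128\rfloor\ge T/(3072m)$. Combining Fact 2 with Lemmas 6 and 5 gives

$$\frac{Tn\mu}{3072}\le\operatorname{cr}(\Psi_{\mathcal Q})\le6\ell+42nT\le90\ell .\qquad∎$$

So for every compound return, the per-step bound of Theorem 1 is within a factor $O(m^\varepsilon\log^2(2\min(r,T)))$ of the best possible average cost on long episodes. When $r$ is at most polynomial in $n$, the logarithm can be absorbed into $m^\varepsilon$.

### 5.2. Memory

**Theorem 3** *If $r$ is finite, every exact strict-online algorithm holds at least $nr$ numbers in the worst case, counting its current weights, at every sufficiently large time $t$. If $r=\infty$, its memory is unbounded.*

**Proof** Let $r'\le r$ be finite. Take any $t$ for which $(w_{i+j})_{0\le i,j\le t}$ has rank at least $r'$. Set all rewards to 1 and all features after time $t$ to zero. Consider the polynomial map

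$$\Gamma:(\boldsymbol\phi_0,\ldots,\boldsymbol\phi_t)\mapsto(\boldsymbol\theta_{t+i+1}-\boldsymbol\theta_{t+i})_{0\le i\le t}.$$

By (7), the linear part of its $i$-th component is $\alpha\sum_{j=0}^tw_{i+j}\boldsymbol\phi_{t-j}$. So its Jacobian has rank at least $nr'$ at the origin, and hence on a dense open set.

Suppose the algorithm holds at most $s$ numbers after producing $\boldsymbol\theta_t$. On some nonempty open set of inputs it follows a single path up to that time. There the stored numbers form a rational map $\Sigma$ into $\mathbb R^s$, and $\Sigma$ determines $\Gamma$.

Choose a point of this set near which the Jacobian of $\Sigma$ has constant rank and that of $\Gamma$ has rank at least $nr'$. The level set of $\Sigma$ through this point is locally a manifold of codimension at most $s$, and $\Gamma$ is constant on it. Hence $nr'\le s$. ∎

The three theorems show how far the original $O(n)$ equivalence extends.

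**Corollary 1** *Fix a compound return and let $n$ vary.*

*(a) If its order is finite, it has an exact strict-online backward view with $O(n)$ time per step and $O(n)$ memory.*

*(b) If its order is infinite, it has one with $O(n^{\omega-1+\varepsilon}\log^2(t+2))$ time at step $t$. Every exact backward view for it needs unbounded memory and $\Omega(n^{\omega-1})$ time per step on long episodes. In particular, an $O(n)$-time method for any one such return would imply $\omega=2$.*

## 6. Control

Theorem 1 holds for each data sequence separately, and Algorithm 1 never uses a feature before it is observed. The features may therefore depend on the current weights. With state-action features, Algorithm 1 becomes an exact online Sarsa method for any compound return, at the same cost.

## 7. Conclusion

We extended the exact equivalence of true online TD(λ) from the λ-return to every compound return. The time and memory that exactness requires are determined by the order of the return. The memory bound is tight up to a constant for finite order, and the time bound is tight up to the factor $m^\varepsilon\log^2(2\min(r,T))$.

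These results concern exact arithmetic. We have not studied rounding errors or run experiments, and the fastest matrix multiplication methods have impractical constants. Algorithm 1 works with any multiplication routine, however. Even the schoolbook method gives $O(nm\log^2(2r_t))$ operations per step, so the cost of exactness grows at most polylogarithmically with the length of the episode.

## References

Bischof, C., and Van Loan, C. (1987). The WY representation for products of Householder matrices. *SIAM Journal on Scientific and Statistical Computing 8*(1):s2–s13.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Cichosz, P. (1995). Truncating temporal differences: On the efficient implementation of TD(λ) for reinforcement learning. *Journal of Artificial Intelligence Research 2*:287–318.

Daley, B., Machado, M. C., and White, M. (2024). Demystifying the recency heuristic in temporal-difference learning. arXiv:2406.12284.

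Daley, B., White, M., and Machado, M. C. (2024). Averaging n-step returns reduces variance in reinforcement learning. arXiv:2402.03903.

Deb, R., Gandhi, M., and Bhatnagar, S. (2021). Schedule based temporal difference algorithms. arXiv:2111.11768.

Fischer, M. J., and Stockmeyer, L. J. (1974). Fast on-line integer multiplication. *Journal of Computer and System Sciences 9*(3):317–331.

Gardner, W. G. (1995). Efficient convolution without input-output delay. *Journal of the Audio Engineering Society 43*(3):127–136.

Greengard, L., and Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics 73*(2):325–348.

Guo, H., Yang, S., Goel, T., Xing, E. P., Dao, T., and Kim, Y. (2025). Log-linear attention. arXiv:2506.04761.

Lotti, G., and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science 23*(2):171–185.

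OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Schönhage, A. (1981). Partial and total matrix multiplication. *SIAM Journal on Computing 10*(3):434–455.

Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik 264*:184–202.

Uznański, P. (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

van Hasselt, H., Mahmood, A. R., and Sutton, R. S. (2014). Off-policy TD(λ) with a true online equivalence. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence*.

van Hasselt, H., and Sutton, R. S. (2015). Learning to predict independent of span. arXiv:1508.04582.

van Seijen, H. (2016). Effective multi-step temporal-difference learning for non-linear function approximation. arXiv:1608.05151.

van Seijen, H., and Sutton, R. S. (2014). True online TD(λ). In *Proceedings of the 31st International Conference on Machine Learning*, pp. 692–700.

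Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2024). New bounds for matrix multiplication: From alpha to omega. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Yang, S., Wang, B., Zhang, Y., Shen, Y., and Kim, Y. (2024). Parallelizing linear transformers with the delta rule over sequence length. In *Advances in Neural Information Processing Systems 37*.
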